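\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\U}{\mathcal{U}_i^{ol}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\ip}[2]{\langle\!\langle #1,\,#2\rangle\!\rangle}

\begin{document}

\title{A Short Proof of the Relation Between Linear-quadratic Mean-field Team and Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Huang, Qiu, Wang and Wu showed that a linear-quadratic mean-field team (MT) has a unique mean-field strategy, and that this strategy is the unique optimizer of the associated mean-field type control (MC) problem. We give a short proof under the same assumptions: the coefficients are bounded and deterministic, and two Riccati equations have solutions whose effective control weights are uniformly positive definite. Common noise, controlled diffusion and indefinite cost weights are allowed. The proof consists of two applications of It\^o's formula. It does not use the Hamiltonian system of MC, or any solvability theorem for mean-field backward or forward-backward equations.
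\end{abstract}

\section{Introduction}

This note aims at a simple explanation of why two models of cooperation in a large population, the mean-field team (MT) and mean-field type control (MC), lead to the same strategy. We work in the linear-quadratic (LQ) setting of Huang, Qiu, Wang and Wu and reprove their main result \cite[Theorem 1]{HQWW}. The two models are recalled first.

\subsection{MT problem}

In an MT problem, $N$ weakly coupled agents minimize the sum of their costs. The fixed-point approach of \cite{HCM} assigns to each agent an auxiliary control problem. In that problem the population averages are frozen, and extra linear terms charge the agent for its effect on the others. A consistency condition (CC) then requires the optimal response to reproduce the frozen data. The resulting control is called the mean-field strategy. See \cite{QHX,FHH} for later developments, and \cite{HY} for the direct approach, which starts from the $N$-agent Riccati equation.

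\subsection{MC problem}

In an MC problem, a single planner controls a state together with its conditional mean. Yong \cite{Yong} solved the LQ case by separating the mean from the fluctuation, which leads to two Riccati equations. Common noise is treated in \cite{Graber}, and a verification approach is given in \cite{BP}.

It is well known that an MC optimizer often solves a problem with frozen mean field and modified cost. This principle underlies potential mean-field games \cite{LL,CD,Graber,HS}. In the LQ case it appears in the multiplier method of \cite{XX} and in the auxiliary problem of \cite{LLLL}. The result of \cite{HQWW} concerns the particular auxiliary problem that arises from MT, and it includes uniqueness of the fixed point.

\subsection{The proof outline and comparison}

The proof in \cite{HQWW} passes through forward-backward systems. It takes as known the uniform convexity of the MC cost and the unique solvability of the MC Hamiltonian system. It then converts solutions of the CC system into solutions of the Hamiltonian system, and back. The second conversion uses uniqueness for a mean-field backward stochastic differential equation (BSDE).

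We compare the two cost functionals instead. The argument has three steps.
\begin{enumerate}
\item Without its stationarity condition, the CC system is triangular. Hence \emph{every} control $u$ generates an auxiliary problem, through ordinary linear BSDEs.
\item At $u$, this auxiliary cost and the MC cost have the same gradient, namely the residual of the stationarity condition (Lemma \ref{lem:grad}). This one identity replaces both conversions and the maximum principles for both problems.
\item One completion of squares solves MC and shows that both costs are strictly convex (Lemma \ref{lem:sq}). Only this step uses the Riccati equations.
\end{enumerate}
The facts about MC that are quoted in \cite{HQWW} are thus either proved here or not needed.

The tools are classical. The duality computation in Lemma \ref{lem:grad} is the usual one for a first variation (cf.\ \cite[Proposition 2.4]{Graber}), and Lemma \ref{lem:sq} follows the method of \cite{Yong,BP}. The relation $p=p^1+p^2$ between the adjoint processes comes from the proof of \cite[Lemma 2]{HQWW}. Our simplification is to use it at an arbitrary control, where it is just linear superposition, and to differentiate both costs in one computation.

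Section \ref{sec:form} states the two problems. Section \ref{sec:rel} recalls the mean-field strategy and proves the theorem, and Section \ref{sec:con} concludes.

\medskip
\noindent\emph{\textbf{Notation}}: We write $\mathbb{S}^n$ for the symmetric $n\times n$ matrices, and $\|v\|_S^2=\langle Sv,v\rangle$ for any $S\in\mathbb{S}^n$. Tuples of vectors are read as columns. Let $W_0,W_1,\dots,W_N$ be independent scalar Brownian motions on $[0,T]$, where $W_0$ is the common noise. Let $\mathbb{F}_i=\{\mathcal{F}_i(t)\}$ be the augmented filtration of $(W_0,W_i)$. The space $L^2_i(\R^k)$ consists of the square-integrable, $\mathbb{F}_i$-progressive, $\R^k$-valued processes. Its inner product is
\[
\ip{a}{b}=\E\int_0^T\langle a,b\rangle\,dt,
\]
and processes that agree $dt\otimes d\mathbb{P}$-a.e.\ are identified. Conditional expectation given $W_0$ is denoted by $\E_0$. On $L_i^2$ it is the orthogonal projection onto the $W_0$-adapted processes, and it commutes with deterministic matrices. For $f=(f_1,f_2,f_3)$ with components in $\R^n$, put
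\[
f\cdot dZ_i=f_1\,dt+f_2\,dW_i+f_3\,dW_0 .
\]

\section{Problem formulation}\label{sec:form}

The coefficients are deterministic and satisfy the following conditions of \cite{HQWW}.
\begin{itemize}
\item[(\textbf{A1})] $A,\bar A,C,\bar C,C_0,\bar C_0\in L^\infty(0,T;\R^{n\times n})$ and $B,\bar B,D,\bar D,D_0,\bar D_0\in L^\infty(0,T;\R^{n\times m})$.
\item[(\textbf{A2})] $Q\in L^\infty(0,T;\mathbb{S}^n)$, $R\in L^\infty(0,T;\mathbb{S}^m)$, $G\in\mathbb{S}^n$, $\Gamma_1\in L^\infty(0,T;\R^{n\times n})$ and $\Gamma_2\in\R^{n\times n}$.
\end{itemize}
No sign is imposed on $Q$, $R$ or $G$. We stack the drift and diffusion coefficients as
\[
\bA=\begin{pmatrix}A\\C\\C_0\end{pmatrix},\quad
\bar\bA=\begin{pmatrix}\bar A\\\bar C\\\bar C_0\end{pmatrix},\quad
\bB=\begin{pmatrix}B\\D\\D_0\end{pmatrix},\quad
\bar\bB=\begin{pmatrix}\bar B\\\bar D\\\bar D_0\end{pmatrix}.
\]

Agent $i$ chooses a decentralized open-loop control $u_i\in\U:=L^2_i(\R^m)$. Write $x^{(N)}$ and $u^{(N)}$ for the averages of the $N$ states and controls. The state and cost of agent $i$ are
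\begin{gather*}
dx_i=\big(\bA x_i+\bB u_i+\bar\bA x^{(N)}+\bar\bB u^{(N)}\big)\cdot dZ_i,\qquad x_i(0)=x_0\in\R^n,\\
\J_i=\frac12\E\Big\{\int_0^T\big[\|x_i-\Gamma_1x^{(N)}\|_Q^2+\|u_i\|_R^2\big]dt+\|x_i(T)-\Gamma_2x^{(N)}(T)\|_G^2\Big\}.
\end{gather*}

\noindent(\textbf{MT}): Minimize $\sum_{i=1}^N\J_i$ over $\mathcal{U}_1^{ol}\times\dots\times\mathcal{U}_N^{ol}$.
\medskip

From now on we fix $i$ and omit it from states and controls. Replacing the averages by conditional means gives
\begin{gather}
dx=\big(\bA x+\bB u+\bar\bA\E_0x+\bar\bB\E_0u\big)\cdot dZ_i,\qquad x(0)=x_0,\label{eq:state}\\
\J(x_0;u)=\frac12\E\Big\{\int_0^T\big[\|x-\Gamma_1\E_0x\|_Q^2+\|u\|_R^2\big]dt+\|x(T)-\Gamma_2\E_0x(T)\|_G^2\Big\}.\label{eq:cost}
\end{gather}

\noindent(\textbf{MC}): Minimize $\J(x_0;u)$ over $u\in\U$, subject to \eqref{eq:state}.
\medskip

We write $\J^\circ$ for the functional $\J$ of the \emph{uncoupled} model, in which $\bar\bA$, $\bar\bB$, $\Gamma_1$ and $\Gamma_2$ are set to zero. Put
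\[
\widehat Q=(I-\Gamma_1)^\top Q(I-\Gamma_1),\quad \widehat G=(I-\Gamma_2)^\top G(I-\Gamma_2),\quad \bar Q=\widehat Q-Q,\quad \bar G=\widehat G-G .
\]
Since $\E_0(x-\E_0x)=0$, we have
\begin{equation}\label{eq:split}
\E\|x-\Gamma_1\E_0x\|_Q^2
=\E\big[\|x-\E_0x\|_Q^2+\|\E_0x\|_{\widehat Q}^2\big]
=\E\big[\|x\|_Q^2+\|\E_0x\|_{\bar Q}^2\big].
\end{equation}
The terminal cost splits in the same way, with $G,\widehat G,\bar G$ in place of $Q,\widehat Q,\bar Q$.

\section{Relation between (MC) and (MT)}\label{sec:rel}

We first list the standard facts that we use and the definitions taken from \cite{HQWW}. The proof follows in Section \ref{sec:proof}.

\subsection{Existing results}

\subsubsection{Linear equations}
Let $\mathbf{F},\bar{\mathbf{F}}\in L^\infty(0,T;\R^{3n\times n})$ and $f\in L_i^2(\R^{3n})$.
\begin{itemize}
\item[(\textbf{F1})] The equation $dx=(\mathbf{F}x+\bar{\mathbf{F}}\E_0x+f)\cdot dZ_i$, $x(0)=x_0$, has a unique solution in $L_i^2(\R^n)$, and $\E\sup_t\|x(t)\|^2<\infty$. The usual Picard iteration applies, because $\E_0$ does not increase $L^2$ norms (cf.\ \cite[Lemma 2.2]{Graber}).

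\item[(\textbf{F2})] If $dx=f\cdot dZ_i$ and $x(0)=x_0$, then $d\E_0x=\E_0f_1\,dt+\E_0f_3\,dW_0$. This follows from independence for step processes $f$, and from the It\^o isometry in general.

\item[(\textbf{F3})] Let $\varphi\in L_i^2(\R^n)$, and let $\chi$ be a square-integrable, $\mathcal{F}_i(T)$-measurable vector in $\R^n$. By \cite{PP}, the BSDE
\[
dp=-(\mathbf{F}^\top\pi+\varphi)\,dt+q\,dW_i+q^0dW_0,\qquad p(T)=\chi,
\]
has a unique solution $\pi=(p,q,q^0)\in L_i^2(\R^{3n})$, and $\E\sup_t\|p(t)\|^2<\infty$. If $\varphi$ and $\chi$ depend on $W_0$ only, then $\E_0\pi=\pi$ and $q=0$. Indeed, the solution in the filtration of $W_0$ is then also a solution in $\mathbb{F}_i$.
\end{itemize}
For $\mathbf{F}=\bA$, we denote the solution in (F3) by $\pi=\Lambda(\varphi,\chi)$. By uniqueness, the map $\Lambda$ is linear. The moment bounds above and the Burkholder--Davis--Gundy inequality show that the stochastic integrals in our two uses of It\^o's formula have mean zero.

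\subsubsection{(MC)}
Put $\mathcal{A}=A+\bar A$, and define $\mathcal{B},\mathcal{C},\mathcal{D},\mathcal{C}_0,\mathcal{D}_0$ likewise. The Riccati equations are
\begin{align}
\dot P_1+P_1A+A^\top P_1+C^\top P_1C+C_0^\top P_1C_0+Q&=K_1^\top\mathcal{R}_1^{-1}K_1, & P_1(T)&=G,\tag{RE1}\\
\dot P_2+P_2\mathcal{A}+\mathcal{A}^\top P_2+\mathcal{C}^\top P_1\mathcal{C}+\mathcal{C}_0^\top P_2\mathcal{C}_0+\widehat Q&=K_2^\top\mathcal{R}_2^{-1}K_2, & P_2(T)&=\widehat G,\tag{RE2}
\end{align}
where
\begin{align*}
\mathcal{R}_1&=R+D^\top P_1D+D_0^\top P_1D_0, & K_1&=B^\top P_1+D^\top P_1C+D_0^\top P_1C_0,\\
\mathcal{R}_2&=R+\mathcal{D}^\top P_1\mathcal{D}+\mathcal{D}_0^\top P_2\mathcal{D}_0, & K_2&=\mathcal{B}^\top P_2+\mathcal{D}^\top P_1\mathcal{C}+\mathcal{D}_0^\top P_2\mathcal{C}_0 .
\end{align*}
The remaining assumption of \cite{HQWW} is the following.
\begin{itemize}
\item[(\textbf{A3})] (RE1) and (RE2) have solutions $P_1,P_2\in C([0,T];\mathbb{S}^n)$ with $\mathcal{R}_1,\mathcal{R}_2\ge\delta I$ a.e., for some $\delta>0$.
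\end{itemize}
Under (A1)--(A3), the gains $\Theta_j=-\mathcal{R}_j^{-1}K_j$, $j=1,2$, are bounded.

\subsubsection{(MT)}
The auxiliary problem depends on frozen data $\bar m,\bar w,M_1,M_2,M_3$.

\medskip
\noindent(\textbf{MT})$^*$: Minimize over $v\in\U$ the functional
\begin{equation}\label{eq:aux}
\frac12\E\Big\{\int_0^T\big[\|y\|_Q^2+2\langle M_1,y\rangle+2\langle M_2,v\rangle+\|v\|_R^2\big]dt+\|y(T)\|_G^2+2\langle M_3,y(T)\rangle\Big\},
\end{equation}
subject to $dy=(\bA y+\bB v+\bar\bA\bar m+\bar\bB\bar w)\cdot dZ_i$ and $y(0)=x_0$.
\medskip

The data are determined by the system $(\mathrm{CC}_{\mathrm{MT}})$ of \cite{HQWW}. We group its backward unknowns as $\pi^1=(p^1,q^1,q^{1,0})$, $\pi^2=(p^2,0,q_0^2)$ and $\pi=(p,q,q^0)$. Since $\bA^\top\pi=A^\top p+C^\top q+C_0^\top q^0$, that system consists of
\begin{equation}\label{eq:cc}
\left\{\begin{aligned}
&dx=(\bA x+\bB u+\bar\bA\bar m+\bar\bB\bar w)\cdot dZ_i,\quad x(0)=x_0,\qquad \bar m=\E_0x,\quad \bar w=\E_0u,\\
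&\pi^1=\Lambda\big(Qx,Gx(T)\big),\qquad \pi^2=\Lambda(M_1,M_3),\qquad \pi=\Lambda\big(Qx+M_1,\,Gx(T)+M_3\big),\\
&M_1=\bar Q\bar m+\bar\bA^\top(\E_0\pi^1+\pi^2),\qquad M_2=\bar\bB^\top(\E_0\pi^1+\pi^2),\qquad M_3=\bar G\bar m(T),
\end{aligned}\right.
\end{equation}
together with the stationarity condition
\begin{equation}\label{eq:stat}
Ru+\bB^\top\pi+M_2=0 .
\end{equation}
An \emph{open-loop mean-field strategy} of (MT) is a control $u\in\U$ that is optimal for (MT)$^*$ with data satisfying \eqref{eq:cc}.

\begin{remark}
One may instead define the mean-field strategy as the control in a solution of \eqref{eq:cc}--\eqref{eq:stat}. Theorem \ref{thm} shows that the two definitions agree. As in \cite{HQWW}, the term refers to the outcome of the fixed-point approach, and it does not assert exact optimality for finite $N$.
\end{remark}

\subsection{Relation of the decentralized strategies}\label{sec:proof}

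We set \eqref{eq:stat} aside and take an arbitrary $u\in\U$. Then \eqref{eq:cc} has exactly one solution, which is found one unknown at a time. The first line is \eqref{eq:state}, so it determines $x,\bar m,\bar w$ by (F1), and $x$ determines $\pi^1$. After $M_1$ and $M_3$ are substituted, the equation for $\pi^2$ is the BSDE of (F3) with
\[
\mathbf{F}=\bA+\bar\bA,\qquad \varphi=\bar Q\bar m+\bar\bA^\top\E_0\pi^1,\qquad \chi=\bar G\bar m(T).
\]
These data depend on $W_0$ only. Hence $\pi^2$ exists uniquely, its middle component is zero as required, and $\E_0\pi^2=\pi^2$. This in turn determines $M_1,M_2,M_3$ and $\pi$.

Let $J_u(v)$ be the functional \eqref{eq:aux} with the data generated by $u$, and let $g(u)\in\U$ be the left-hand side of \eqref{eq:stat}. Thus $u$ is a mean-field strategy exactly when it minimizes $J_u$.

\begin{lemma}\label{lem:grad}
Under {\rm(A1)--(A2)}, for all $u,h\in\U$,
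\begin{align}
J_u(u+h)-J_u(u)&=\ip{g(u)}{h}+\J^\circ(0;h),\label{eq:expMT}\\
\J(x_0;u+h)-\J(x_0;u)&=\ip{g(u)}{h}+\J(0;h).\label{eq:expMC}
\end{align}
\end{lemma}

\begin{proof}
In both problems the control $u$ has the state $x$. The control $u+h$ has the state $x+\xi$, where
\[
d\xi=(\bA\xi+\bB h+f)\cdot dZ_i,\qquad \xi(0)=0,
\]
with $f=0$ in (MT)$^*$ and $f=\bar\bA\E_0\xi+\bar\bB\E_0h$ in (MC). When the two costs are expanded, the terms quadratic in $(\xi,h)$ are $\J^\circ(0;h)$ and $\J(0;h)$, respectively. It remains to identify the linear terms.

It\^o's formula for $\langle p,\xi\rangle$ gives
\[
\E\langle Gx(T)+M_3,\xi(T)\rangle=\ip{\pi}{\bA\xi+\bB h+f}-\ip{\bA^\top\pi+Qx+M_1}{\xi}.
\]
The terms containing $\bA$ cancel. Adding $\ip{Ru+M_2}{h}$ to both sides, we obtain
\begin{equation}\label{eq:dual}
\ip{Qx+M_1}{\xi}+\ip{Ru+M_2}{h}+\E\langle Gx(T)+M_3,\xi(T)\rangle-\ip{\pi}{f}=\ip{g(u)}{h}.
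\end{equation}
For $f=0$, the left-hand side is the linear term in the expansion of \eqref{eq:aux}. This proves \eqref{eq:expMT}.

For (MC), linearity of $\Lambda$ gives $\pi=\pi^1+\pi^2$, so $\E_0\pi=\E_0\pi^1+\pi^2$. Since $\E_0$ is self-adjoint,
\[
\ip{\pi}{f}=\ip{\bar\bA^\top\E_0\pi}{\xi}+\ip{\bar\bB^\top\E_0\pi}{h}=\ip{M_1-\bar Q\bar m}{\xi}+\ip{M_2}{h}.
\]
The left-hand side of \eqref{eq:dual} therefore equals
\[
\ip{Qx+\bar Q\bar m}{\xi}+\ip{Ru}{h}+\E\langle Gx(T)+\bar G\bar m(T),\xi(T)\rangle .
\]
By the last expression in \eqref{eq:split}, this is the linear term in the expansion of \eqref{eq:cost}. This proves \eqref{eq:expMC}.
\end{proof}

Next we solve (MC), and read off the signs of the two quadratic terms.

\begin{lemma}\label{lem:sq}
Under {\rm(A1)--(A3)}, for every $x_0$, problem {\rm(MC)} has exactly one optimal control. It is characterized by
\begin{equation}\label{eq:fb}
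u=\Theta_1(x-\E_0x)+\Theta_2\E_0x .
\end{equation}
Moreover, $\J(0;h)>0$ and $\J^\circ(0;h)>0$ for every nonzero $h\in\U$.
\end{lemma}

\begin{proof}
Let $u\in\U$ have the state $x$ in \eqref{eq:state}. With $\bar m=\E_0x$ and $\bar w=\E_0u$, put
\[
\tilde x=x-\bar m,\qquad \tilde u=u-\bar w,\qquad a=\bA\tilde x+\bB\tilde u,\qquad b=(\bA+\bar\bA)\bar m+(\bB+\bar\bB)\bar w .
\]
Then $dx=(a+b)\cdot dZ_i$, $\E_0a=0$ and $\E_0b=b$. By (F2),
\[
d\bar m=b_1dt+b_3dW_0,\qquad d\tilde x=a_1dt+(a_2+b_2)dW_i+a_3dW_0,
\]
with $\bar m(0)=x_0$ and $\tilde x(0)=0$. Expanding both sides and using (RE1) and (RE2), we get the pointwise identities
\begin{align*}
\|\tilde x\|^2_{\dot P_1+Q}+2\langle P_1\tilde x,a_1\rangle+\|a_2\|_{P_1}^2+\|a_3\|_{P_1}^2+\|\tilde u\|_R^2&=\|\tilde u-\Theta_1\tilde x\|_{\mathcal{R}_1}^2,\\
\|\bar m\|^2_{\dot P_2+\widehat Q}+2\langle P_2\bar m,b_1\rangle+\|b_2\|_{P_1}^2+\|b_3\|_{P_2}^2+\|\bar w\|_R^2&=\|\bar w-\Theta_2\bar m\|_{\mathcal{R}_2}^2 .
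\end{align*}
Apply It\^o's formula to $\|\tilde x\|_{P_1}^2+\|\bar m\|_{P_2}^2$, take expectations, and add the running cost, written as in the middle expression of \eqref{eq:split}. The cross terms $\langle P_1a_2,b_2\rangle$ and $\langle R\tilde u,\bar w\rangle$ have mean zero. The remaining integrand is the sum of the two left-hand sides above, so
\[
2\J(x_0;u)=\|x_0\|_{P_2(0)}^2+\E\int_0^T\big[\|\tilde u-\Theta_1\tilde x\|_{\mathcal{R}_1}^2+\|\bar w-\Theta_2\bar m\|_{\mathcal{R}_2}^2\big]dt .
\]
By (A3), the last term is nonnegative. It vanishes exactly when $\tilde u=\Theta_1\tilde x$ and $\bar w=\Theta_2\bar m$, that is, when \eqref{eq:fb} holds. Substituting \eqref{eq:fb} into \eqref{eq:state} gives an equation of type (F1). Hence exactly one admissible control satisfies \eqref{eq:fb}, and it is the unique optimizer.

For $x_0=0$ this control is zero, so $\J(0;h)>0$ for $h\ne0$. The uncoupled model also satisfies (A3), with the same $P_1$ and with $P_2=P_1$. The same conclusion therefore holds for $\J^\circ$.
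\end{proof}

The two lemmas give \cite[Theorem 1]{HQWW}.

\begin{theorem}\label{thm}
Assume {\rm(A1)--(A3)}. For every $x_0\in\R^n$ and every agent $i$, problem {\rm(MC)} has a unique optimal control $\bar u_i\in\U$, problem {\rm(MT)} has a unique open-loop mean-field strategy $\check u_i\in\U$, and $\bar u_i=\check u_i$. This control is given by \eqref{eq:fb}, and it is the only optimizer of its auxiliary problem. The CC system \eqref{eq:cc}--\eqref{eq:stat} has a unique square-integrable adapted solution, whose control is $\bar u_i$.
\end{theorem}

\begin{proof}
Let $u\in\U$. If $g(u)=0$, then both \eqref{eq:expMT} and \eqref{eq:expMC} are positive for every $h\neq0$, by Lemma \ref{lem:sq}. If $g(u)\ne0$, take $h=-\varepsilon g(u)$. Both expressions then have the form $-\varepsilon\ip{g(u)}{g(u)}+O(\varepsilon^2)$, which is negative for small $\varepsilon>0$. Consequently
\[
u\text{ minimizes }J_u\quad\Longleftrightarrow\quad g(u)=0\quad\Longleftrightarrow\quad u\text{ minimizes }\J(x_0;\cdot),
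\]
and in that case both minima are strict. The first condition says that $u$ is a mean-field strategy. The second says that $u$ is the control in a solution of \eqref{eq:cc}--\eqref{eq:stat}. By Lemma \ref{lem:sq}, the third holds for exactly one $u$, given by \eqref{eq:fb}. Finally, $u$ determines all the other unknowns in \eqref{eq:cc}.
\end{proof}

\begin{remark}
(i) Under (A1)--(A2) alone, Lemma \ref{lem:grad} shows that the solutions of the CC system correspond one-to-one to the critical points of $\J(x_0;\cdot)$.

(ii) Under (A1)--(A3), the equivalence also holds with convex constraints. Let $\mathcal{K}\subset\U$ be convex and let $u\in\mathcal{K}$. Take $h=\varepsilon(v-u)$ in Lemma \ref{lem:grad}, with $v\in\mathcal{K}$ and $0<\varepsilon\le1$. Each of $J_u$ and $\J(x_0;\cdot)$ is then seen to attain its minimum over $\mathcal{K}$ at $u$ exactly when $\ip{g(u)}{v-u}\ge0$ for all $v\in\mathcal{K}$.
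\end{remark}

\section{Conclusion}\label{sec:con}

The auxiliary team cost generated by a control has, at that control, the same gradient as the MC cost. Under (A1)--(A3), one completion of squares makes both costs strictly convex and produces the MC optimizer. Existence and uniqueness of the mean-field strategy of (MT), and its equality with the MC optimizer, follow together.

\end{document}
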